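# A Short Proof of the Convergence Rates of a Penalty Method for Almost Surely Constrained Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Miri Lavasani studied a proximal stochastic gradient method for strongly convex problems whose affine constraints must hold almost surely. The main theorem of that work states that, for every $e>0$, the penalties can be chosen so that after $K$ steps the expected suboptimality is $O(\log^{2e}K/K)$ and the expected distance to the feasible set is $O(\log^eK/K)$. We prove this from one telescoping sum and one exact penalty inequality. We assume smooth sample objectives with square-integrable gradients, a locally Lipschitz regularizer and an integrable constraint matrix. No Slater point or density is needed.

In this generality our penalties contain a term involving the distance to the feasible set. There is a reason for this: the error bound used in the original proof is false. In a one-dimensional example with the original parameter rules, no admissible function of the sampled residual attains the rates. Whenever that error bound does hold, our proof needs no distance term.

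## 1. Introduction

### 1.1. Problem statement and objective

In many optimization problems, one decision has to satisfy a constraint for almost every value of a random parameter $\xi$. We consider

$$
\min_{x\in\mathbb R^n}\ \{f(x):=\mathbb E(F_\xi(x))+r(x)\}\quad\text{s.t.}\quad A(\xi)x-b(\xi)\le0\ \text{ a.s.},\tag{P}
$$

where $\mathbb E(F_\xi)$ is smooth and strongly convex, $r$ is convex, and $A(\xi)\in\mathbb R^{m\times n}$. The feasible set is $\mathcal X:=\{x\in\operatorname{dom}f\mid A(\xi)x\le b(\xi)\text{ a.s.}\}$, the solution is $x^\star$, and $f^\star:=f(x^\star)$.

Projected stochastic gradient descent would require a projection onto $\mathcal X$ in every step. Penalty methods move the constraints into the objective instead, for example through the hinge penalty $\pi_{\ell_1}(x):=\mathbb E\|(A(\xi)x-b(\xi))_+\|_1$. For finitely many constraints, Nedić and Tatarenko [2] smoothed the hinge with the one-sided Huber function

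$$
p_\delta(t):=\frac{(t+\delta)^2}{4\delta}\ \text{ if }|t|\le\delta,\qquad p_\delta(t):=t_+\ \text{ otherwise},
$$

and let $\delta$ decrease while the penalty weight increases. Miri Lavasani [1] extended their method to (P) as follows.

> **Algorithm 1** (Sequential proximal SGD [1])
>
> **Require:** $x_0\in\mathbb R^n$, step sizes $\eta_k>0$, weights $\gamma_k>0$, penalties $h_k$, batch sizes $\beta_k\ge1$.
>
> For $k=0,\dots,K-1$:
> 1. Draw $\beta_k$ fresh independent copies of $\xi$.
> 2. Let $g_k$ be the average of $\nabla F_\xi(x_k)+\gamma_k\nabla h_k(x_k;A(\xi),b(\xi))$ over these copies.
> 3. Set $x_{k+1}:=\operatorname{prox}_{\eta_kr}(x_k-\eta_kg_k)$.
>
> **Return** $\bar x_K:=\sum_{k=1}^K\eta_k^{-1}x_k\big/\sum_{k=1}^K\eta_k^{-1}$.

The main result of [1] is its Theorem 3.12. It uses the step sizes

$$
\eta_0=\frac2\mu,\qquad \eta_k=\frac2{\mu k}\quad(k\ge1),\tag{1.1}
$$

where $\mu$ is the modulus of strong convexity. It states that for every $e>0$ there exist $(\gamma_k)$, $(h_k)$ and $(\beta_k)$ such that

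$$
\mathbb E|f(\bar x_K)-f^\star|=O\Big(\frac{\log^{2e}K}{K}\Big),\qquad
\mathbb E\operatorname{dist}(\bar x_K,\mathcal X)=O\Big(\frac{\log^{e}K}{K}\Big).\tag{1.2}
$$

Its hypotheses are Assumption 1 below and two further conditions:

- **(D)** $\xi$ has a continuous positive density on its compact support, and $A(\cdot)x-b(\cdot)$ is Lebesgue integrable there for every $x$.
- **(S)** Some $x\in\mathcal X$ satisfies $A(\xi)x<b(\xi)$ almost surely.

Our objective is a short and complete proof of this theorem.

### 1.2. Contributions

**A short proof.** Corollary 3.6 proves (1.2) under Assumption 1 and $\mathbb E\|A(\xi)\|<\infty$, which follows from (D). The proof in [1] passes through metric regularity, the path of penalized minimizers, the Robbins–Siegmund lemma and almost sure boundedness of the iterates. It then runs separate recursions for the two errors. Two observations replace all of this:

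1. One convex function dominates both errors and is eventually dominated by twice the penalized gap. A single recursion, centered at $x^\star$, therefore suffices.
2. Multiplying this recursion by $k(k+2c)$ instead of $k^2$ absorbs the part of the noise that grows with $\|x_k-x^\star\|$. The iterates never have to be bounded.

**A correction.** The proof in [1] relies on its Lemma 3.3, which asserts that $\pi_k\ge\tau\operatorname{dist}(\cdot,\mathcal X)$ on each compact set, for some $\tau>0$ and all $k$. Here $\pi_k$ is the expected penalty. This lemma is false under the stated hypotheses (Section 4.2).

Where the inequality does hold, Theorem 3.4 covers every admissible family of penalties with $\alpha_k=O(1/k)$, including the Huber penalties. In general, we use the freedom to choose $h_k$ and add a distance term of vanishing weight. The resulting penalties meet all the requirements of [1], but evaluating them requires a projection. The general result is thus an existence theorem, as the original is, and does not provide a projection-free method. Proposition 4.2 shows that, with the parameter rules of [1], functions of the sampled residual alone cannot give (1.2) in general.

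**Almost sure convergence.** Section 3.3 derives the other convergence theorem of [1] from the same one-step inequality, under the same summability conditions and without any error bound. It is not used for the rates.

### 1.3. Related literature

We know of no proof of (1.2) for problem (P) other than the argument in [1]. That argument adapts the two recursions of Nedić and Tatarenko [2], who treat a deterministic objective with finitely many constraints and no proximal step. Li et al. [3] use softplus penalties, also for finitely many constraints. Fercoq et al. [4] allow almost sure constraints and obtain $O(\log K/K)$ with a double-loop quadratic penalty method, assuming that a saddle point exists. Necoara and Singh [5] use random feasibility steps and assume an error bound.

Our ingredients have familiar sources. Exact penalization by the distance function is classical; see Clarke [6]. Mahdavi et al. [7] and Cotter et al. [8] control value and feasibility through one penalized objective, on a bounded domain and with a fixed, sufficiently large weight. Averaging with weights proportional to $k$ is due to Lacoste-Julien et al. [9] and Nedić and Lee [10]. Grimmer [11] and Stich [12] handle unbounded noise by adjusting the step sizes together with the weights. Here the step sizes and the average are prescribed, and our shift occurs only in the proof. Lemma 3.1 is a version of the standard proximal gradient inequality; compare [13] and [1, Lemma 3.5].

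### 1.4. Notation

The norm $\|\cdot\|$ is the Euclidean norm or the associated operator norm. We write $\mathbb E_k$ for the expectation conditional on the samples drawn before iteration $k$. Constants may depend on the problem, the parameter sequences and $x_0$, but not on $k$ or $K$.

## 2. Theory Background

We use the following textbook facts from convex analysis [14].

- A proper, closed, strongly convex function has a unique minimizer and compact sublevel sets, and it grows at least quadratically.
- For proper, closed, convex $r$, the map $\operatorname{prox}_{\eta r}(v):=\arg\min_y\{r(y)+\|y-v\|^2/(2\eta)\}$ is $1$-Lipschitz. The point $y=\operatorname{prox}_{\eta r}(v)$ satisfies $(v-y)/\eta\in\partial r(y)$.
- The distance to a nonempty convex set is convex and $1$-Lipschitz, and its square is differentiable.

Section 3.3 also uses the almost sure convergence of $L^2$-bounded martingales.

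## 3. Sequential Proximal SGD Method

The following assumption is that of [1], including its convention that $r$ is closed.

**Assumption 1.**

1. Almost surely, $\nabla F_\xi$ is $L$-Lipschitz, and $\mathbb E\|\nabla F_\xi(x)\|^2<\infty$ for some $x$. The function $\mathbb E(F_\xi)$ is finite and $\mu$-strongly convex.
2. The function $r$ is proper, closed, convex and locally Lipschitz on its domain.
3. The maps $A$ and $b$ are measurable, and $\mathcal X\neq\emptyset$.
4. The positive sequence $(\gamma_k)$ is nondecreasing and unbounded.

Put $\pi_k(x):=\mathbb E(h_k(x;A(\xi),b(\xi)))$. We call $(h_k)$ **admissible** if it has the four properties required in [1, Chapter 3]:

1. Each $h_k$ is convex and differentiable in $x$.
2. $\pi_k\ge\pi_{\ell_1}$; in particular, $\pi_k\ge0$.
3. $\pi_k\le\alpha_k$ on $\mathcal X$, where $\alpha_k\to0$.
4. $\mathbb E\|\nabla h_k(x;A(\xi),b(\xi))\|^2\le G^2$ for all $x$ and $k$.

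Define

$$
\psi_k:=\mathbb E(F_\xi)+\gamma_k\pi_k,\qquad f_k:=\psi_k+r,\qquad z_k:=\nabla\psi_k(x_k)-g_k .
$$

Differentiation and expectation commute by dominated convergence. For $F_\xi$ this follows from smoothness, and for $h_k$ from the monotonicity of difference quotients. Hence $\mathbb E_kz_k=0$, and

$$
\|\nabla\psi_k(y)-\nabla\psi_k(x)\|\le L\|y-x\|+2G\gamma_k .\tag{3.1}
$$

Since $\|\nabla F_\xi(x_k)\|\le\|\nabla F_\xi(x^\star)\|+L\|x_k-x^\star\|$ and $\gamma_k\ge\gamma_0>0$, there is a constant $C_0$ such that, for any batch size,

$$
\mathbb E_k\|z_k\|^2\le\mathbb E_k\|g_k\|^2\le C_0(\gamma_k^2+\|x_k-u\|^2)\qquad\text{whenever }\|u-x^\star\|\le1.\tag{3.2}
$$

### 3.1. A single recursion

We first compare one step of the method with a fixed point $u$. The rates need only $u=x^\star$. Other points are used in Section 4.2.

**Lemma 3.1** (One-step improvement)**.** Let Assumption 1 hold and let $(h_k)$ be admissible. For all $k\ge0$, both $\|x_k\|^2$ and $f_k(x_{k+1})$ are integrable. If $\eta_kL\le1/4$, then for every $u\in\operatorname{dom}f$,

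$$
\begin{aligned}
2\eta_k\big(f_k(x_{k+1})-f_k(u)\big)\le{}&(1-\mu\eta_k)\|x_k-u\|^2-\|x_{k+1}-u\|^2\\
&+2\eta_k\langle z_k,x_k-u\rangle+2\eta_k^2(\|z_k\|+2G\gamma_k)^2 .
\end{aligned}\tag{3.3}
$$

*Proof.* Write $x=x_k$, $y=x_{k+1}$ and $\eta=\eta_k$. The subgradient property of the proximal map and the strong convexity of $\psi_k$ give

$$
\begin{aligned}
r(y)-r(u)&\le\langle\eta^{-1}(x-y)-g_k,\,y-u\rangle,\\
\psi_k(y)-\psi_k(x)&\le\langle\nabla\psi_k(y),\,y-x\rangle,\\
\psi_k(x)-\psi_k(u)&\le\langle\nabla\psi_k(x),\,x-u\rangle-\tfrac\mu2\|x-u\|^2 .
\end{aligned}
$$

Add these, multiply by $2\eta$, and use $2\langle x-y,y-u\rangle=\|x-u\|^2-\|y-u\|^2-\|y-x\|^2$. For any step size, this yields (3.3) with its last term replaced by

$$
R:=2\eta\langle\nabla\psi_k(y)-g_k,\,y-x\rangle-\|y-x\|^2 .
$$

Let $a:=\|z_k\|+2G\gamma_k$. If $\eta L\le1/4$, then (3.1) gives $R\le2\eta a\|y-x\|-\frac12\|y-x\|^2\le2\eta^2a^2$, which proves (3.3).

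By (3.2) and the Lipschitz continuity of the proximal map, all $x_k$ and $g_k$ are square integrable, by induction. The bound containing $R$ is therefore integrable. Since $f_k\ge\min f$, so is $f_k(x_{k+1})$. □

The noise in (3.3) depends on $\|x_k-u\|^2$, so the usual weights $k^2$ do not make the inequality telescope. Slightly larger weights do.

**Lemma 3.2** (Weighted sum)**.** Let Assumption 1 hold, let $(h_k)$ be admissible, and use the step sizes (1.1). There is $c\ge1$ such that, for every sufficiently large fixed $k_0$,

$$
\sum_{k=k_0}^{K-1}(k+2c)\,\mathbb E\big(f_k(x_{k+1})-f_k(u)\big)\le CK\gamma_K^2\qquad(K>k_0),
$$

with one constant $C$ for all $u\in\operatorname{dom}f$ satisfying $\|u-x^\star\|\le1$.

*Proof.* Let $d_k:=\mathbb E\|x_k-u\|^2$. Take expectations in (3.3) and apply (3.2). For some $c\ge1$ independent of $u$, and all $k\ge8L/\mu$,

$$
\frac4{\mu k}\,\mathbb E\big(f_k(x_{k+1})-f_k(u)\big)\le\Big(1-\frac2k+\frac c{k^2}\Big)d_k-d_{k+1}+\frac{c\gamma_k^2}{k^2}.
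$$

Set $w_k:=k(k+2c)$. For $k\ge2c$ we have $w_k\le2k^2$ and

$$
w_{k-1}-w_k\Big(1-\frac2k+\frac c{k^2}\Big)=1+c-\frac{2c^2}k\ge0 .
$$

Multiplying by $w_k$ therefore gives

$$
\frac4\mu(k+2c)\,\mathbb E\big(f_k(x_{k+1})-f_k(u)\big)\le w_{k-1}d_k-w_kd_{k+1}+2c\gamma_k^2 .
$$

Sum from $k_0\ge\max(8L/\mu,2c)$ to $K-1$. The right-hand side totals at most $w_{k_0-1}d_{k_0}+2cK\gamma_K^2$, and $d_{k_0}$ is bounded uniformly in $u$. □

### 3.2. Convergence rates in expectation

To turn Lemma 3.2 into rates, the penalty must eventually outweigh the distance to $\mathcal X$:

> **(E)** For every $\lambda>0$ and every bounded $B\subset\operatorname{dom}f$, we have $\gamma_k\pi_k\ge\lambda\operatorname{dist}(\cdot,\mathcal X)$ on $B$ for all large $k$.

Since $\gamma_k\to\infty$, the inequality asserted in [1, Lemma 3.3] implies (E). Lemma 3.5 will show that (E) can always be arranged when $\mathbb E\|A(\xi)\|<\infty$.

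**Lemma 3.3** (One function for both errors)**.** Let Assumption 1 hold and let $(h_k)$ be admissible and satisfy (E). There is $\lambda>0$ such that the convex function $\Phi:=f-f^\star+\lambda\operatorname{dist}(\cdot,\mathcal X)$ satisfies

$$
|f-f^\star|+\operatorname{dist}(\cdot,\mathcal X)\ \le\ \Phi\ \le\ 2(f_k-f^\star)\qquad\text{on }\operatorname{dom}f
$$

for all large $k$.

*Proof.* Choose $\rho,M>0$ such that $f$ is $M$-Lipschitz on the points of $\operatorname{dom}f$ within distance $2\rho$ of $x^\star$. Let $x\in\operatorname{dom}f$ with $\|x-x^\star\|\le\rho$. Only points $y\in\mathcal X$ with $\|y-x^\star\|\le2\rho$ matter for $\operatorname{dist}(x,\mathcal X)$, and they satisfy $f^\star\le f(y)\le f(x)+M\|x-y\|$. So $x^\star$ is a local, hence global, minimizer of the convex function $f+M\operatorname{dist}(\cdot,\mathcal X)$. That is,

$$
f-f^\star\ge-M\operatorname{dist}(\cdot,\mathcal X).\tag{3.4}
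$$

The first inequality follows with $\lambda:=2M+1$.

By quadratic growth, there is a ball outside of which $f(x)-f^\star\ge\lambda\|x-x^\star\|\ge\lambda\operatorname{dist}(x,\mathcal X)$. There, $\Phi\le2(f-f^\star)\le2(f_k-f^\star)$. Inside the ball, (E) gives $0\le\Phi\le f_k-f^\star$ for all large $k$. □

**Theorem 3.4** (Convergence rates in expectation)**.** Let Assumption 1 hold, and let $(h_k)$ be admissible with $\alpha_k=O(1/k)$ and satisfy (E). With the step sizes (1.1) and any batch sizes,

$$
\mathbb E|f(\bar x_K)-f^\star|+\mathbb E\operatorname{dist}(\bar x_K,\mathcal X)=O\Big(\frac{\gamma_K^2}K\Big).
$$

*Proof.* Take $k_0$ large enough for Lemmas 3.2 and 3.3. Since $f_k(x^\star)\le f^\star+\gamma_k\alpha_k$, for $k\ge k_0$ we have

$$
0\le\Phi(x_{k+1})\le2\big(f_k(x_{k+1})-f_k(x^\star)+\gamma_k\alpha_k\big).
$$

Multiply by $k+2c\ge k+1$, take expectations and apply Lemma 3.2 with $u=x^\star$:

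$$
\sum_{k=k_0}^{K-1}(k+1)\,\mathbb E\,\Phi(x_{k+1})\le2CK\gamma_K^2+2\sum_{k=k_0}^{K-1}(k+2c)\gamma_k\alpha_k=O(K\gamma_K^2).
$$

The terms with $k<k_0$ are finite by Lemma 3.1. By convexity,

$$
\mathbb E\,\Phi(\bar x_K)\le\frac2{K(K+1)}\sum_{k=1}^Kk\,\mathbb E\,\Phi(x_k)=O\Big(\frac{\gamma_K^2}K\Big).
$$

The first inequality of Lemma 3.3 finishes the proof. □

It remains to exhibit suitable penalties. We also make them decrease to the hinge penalty, as the introduction of [1] asks.

**Lemma 3.5** (Choice of penalties)**.** Let Assumption 1 hold and let $\mathbb E\|A(\xi)\|<\infty$. There is an admissible family with $\alpha_k=O(1/k)$ that satisfies (E) and $\pi_k\downarrow\pi_{\ell_1}$ pointwise.

*Proof.* The Huber function is convex, differentiable and nondecreasing in $\delta$, with $0\le p_\delta'\le1$ and $t_+\le p_\delta(t)\le t_++\delta/4$. Let $\delta_k:=1/(k+1)$ and

$$
H_k(x;A,b):=\sum_{i=1}^mp_{\delta_k}\big((Ax-b)_i\big),
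$$

so that $\|\nabla H_k\|\le\sqrt m\,\|A\|$. If $\mathbb E\|A(\xi)\|^2=\infty$, replace $H_k$ by its expectation $x\mapsto\mathbb E\,H_k(x;A(\xi),b(\xi))$. In either case, $\nabla H_k$ has uniformly bounded second moments. Define

$$
h_k(x;A,b):=H_k(x;A,b)+\gamma_k^{-1/2}\sqrt{\operatorname{dist}(x,\mathcal X)^2+\delta_k^2}.
$$

The added term is nonnegative, convex, differentiable and $\gamma_0^{-1/2}$-Lipschitz, and it decreases to zero pointwise. Hence $(h_k)$ is admissible with $\alpha_k=(m/4+\gamma_0^{-1/2})\delta_k$, and $\pi_k\downarrow\pi_{\ell_1}$. Finally, $\gamma_k\pi_k\ge\gamma_k^{1/2}\operatorname{dist}(\cdot,\mathcal X)$, which gives (E). □

**Corollary 3.6** (Theorem 3.12 of [1])**.** Let parts 1–3 of Assumption 1 hold and let $\mathbb E\|A(\xi)\|<\infty$. For every $e>0$ there are weights $(\gamma_k)$ and admissible penalties $(h_k)$ such that, with the step sizes (1.1) and any batch sizes, both errors in (1.2) are $O(\log^eK/K)$. In particular, (1.2) holds under the hypotheses of [1].

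*Proof.* Take $\gamma_k:=\log^{e/2}(k+2)$ and apply Lemma 3.5 and Theorem 3.4. Under (D), the density is bounded, and taking $x=0$ and the unit vectors shows that $A$ is Lebesgue integrable on the support. Hence $\mathbb E\|A(\xi)\|<\infty$. □

**Remark.** Suppose that, in Theorem 3.4, $\pi_k\ge\tau\operatorname{dist}(\cdot,\mathcal X)$ on all of $\operatorname{dom}f$ for some $\tau>0$. Then (1.2) also holds with the larger weights $\gamma_k=\log^e(k+2)$. Indeed, (3.4) gives $f_k-f^\star\ge\frac\tau2\gamma_k\operatorname{dist}(\cdot,\mathcal X)$ for large $k$, so the same summation yields $\sum_{k\le K}k\gamma_k\mathbb E\operatorname{dist}(x_k,\mathcal X)=O(K\gamma_K^2)$. Using this for $k\le\sqrt K$ and for $k>\sqrt K$ separately gives $\sum_{k\le K}k\,\mathbb E\operatorname{dist}(x_k,\mathcal X)=O(K\gamma_K)$.

### 3.3. Almost sure convergence

Convergence without a rate does not require (E). The next result contains Theorem 3.8 of [1].

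**Theorem 3.7** (Almost sure convergence)**.** Let Assumption 1 hold and let $(h_k)$ be admissible. If $\sum_k\eta_k=\infty$ and $\sum_k(\eta_k\gamma_k\alpha_k+\eta_k^2\gamma_k^2)<\infty$, then $x_k\to x^\star$ almost surely and in mean square.

*Proof.* Let $y_k$ minimize $f+\gamma_k\pi_{\ell_1}$, and write the minimum as $f^\star-\epsilon_k$ with $\epsilon_k\ge0$. The points $y_k$ lie in the compact set $\{f\le f^\star\}$, and $\pi_{\ell_1}(y_k)\to0$. Their cluster points are therefore feasible, and lower semicontinuity of $f$ gives $\epsilon_k\to0$.

Put $D_k:=\|x_k-x^\star\|^2$. We have $\eta_k\to0$ and $f_k(x_{k+1})-f_k(x^\star)\ge-\epsilon_k-\gamma_k\alpha_k$. For large $k$, (3.3) thus gives

$$
D_{k+1}-D_k\le\eta_k(2\epsilon_k-\mu D_k)+N_k+Q_k,\tag{3.5}
$$

where $N_k:=2\eta_k\langle z_k,x_k-x^\star\rangle$ and $Q_k:=2\eta_k\gamma_k\alpha_k+2\eta_k^2(\|z_k\|+2G\gamma_k)^2$. By (3.2), there is a summable deterministic sequence $(\sigma_k)$ with

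$$
\mathbb E_kN_k=0,\qquad\mathbb E_kN_k^2\le\sigma_k(1+D_k)^2,\qquad\mathbb E_kQ_k\le\sigma_k(1+D_k).
$$

Let $\Delta_k:=(N_k+Q_k)/(1+D_k)$. The series $\sum_k\Delta_k$ converges almost surely, being an $L^2$-bounded martingale plus a nonnegative series of finite mean. By concavity of the logarithm, $U_k:=\log(1+D_k)$ satisfies

$$
U_{k+1}-U_k\le\eta_k\big(2\epsilon_k-\mu(1-\exp(-U_k))\big)+\Delta_k .
$$

Fix $\delta>0$. For large $k$, the first term on the right is always at most $\delta$, and it is at most $-\kappa\eta_k$ whenever $U_k\ge\delta$, for some $\kappa>0$. Since $\sum_k\eta_k=\infty$, we have $U_k<\delta$ infinitely often. Eventually all sums of consecutive $\Delta_k$ are at most $\delta$. Summing from the most recent index with $U_k<\delta$ then shows that $\limsup_kU_k\le3\delta$. Hence $D_k\to0$ almost surely.

For mean square convergence, take expectations in (3.5) and repeat the last argument with $U_k:=\log(1+\mathbb ED_k)$ and $\Delta_k:=\sigma_k$. □

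## 4. Examples

### 4.1. Finitely many constraints

In this case no distance term is needed. The argument is that of Robinson [15].

**Proposition 4.1.** Let Assumption 1 and (S) hold, and suppose that $(A(\xi),b(\xi))$ takes finitely many values. Then every admissible family satisfies (E).

*Proof.* We may assume that each value has probability at least $q>0$. Let $\hat x\in\mathcal X$ satisfy all constraints with margin $\theta>0$. For $x\in\operatorname{dom}f$, let $v\ge0$ be the largest constraint violation, so that $qv\le\pi_{\ell_1}(x)$. The point $(\theta x+v\hat x)/(\theta+v)$ is feasible. Therefore

$$
\operatorname{dist}(x,\mathcal X)\le\frac v\theta\|x-\hat x\|\le\frac{\|x-\hat x\|}{q\theta}\,\pi_k(x),
$$

and (E) follows from $\gamma_k\to\infty$. □

### 4.2. A continuum of constraints

Let $\xi$ be uniform on $[0,1]$ and consider

$$
\min_{x\in\mathbb R}\ \tfrac12(x-1)^2\quad\text{s.t.}\quad x-\xi\le0\ \text{ a.s.}\tag{4.1}
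$$

This problem satisfies parts 1–3 of Assumption 1, as well as (D) and (S). Here $\mathcal X=(-\infty,0]$, $x^\star=0$ and $f^\star=1/2$.

For $u\in[0,1]$ we have $\pi_{\ell_1}(u)=u^2/2$, whereas $\operatorname{dist}(u,\mathcal X)=u$. The Huber penalties converge to $\pi_{\ell_1}$, so they contradict [1, Lemma 3.3]. The proof of that lemma infers from (S) that $0$ is interior to the range of a multifunction into $L^1$. In (4.1), this range consists of the functions that are essentially bounded below, and it has empty interior.

The failure affects the rates themselves.

**Proposition 4.2** (Penalties of the sampled residual)**.** For (4.1), let $h_k(x;A,b)=P_k(Ax-b)$ be any admissible family with $\alpha_k=O(1/k)$, and let $(\gamma_k)$ satisfy Assumption 1. With the step sizes (1.1) and any batch sizes, both $\mathbb E|f(\bar x_K)-f^\star|$ and $\mathbb E\operatorname{dist}(\bar x_K,\mathcal X)$ are at least

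$$
\frac1{2(1+4G\gamma_K)}-O\Big(\frac{\gamma_K^2}K\Big).
$$

In particular, (1.2) fails whenever $\gamma_k=o(k^{1/3})$. This includes the logarithmic weights of [1].

*Proof.* The derivative $P_k'$ is monotone and $\int_0^1P_k'(x-s)^2\,ds\le G^2$ for all $x$, so $|P_k'|\le G$. Hence $\pi_k'(x)=P_k(x)-P_k(x-1)$ is $2G$-Lipschitz, and

$$
\pi_k(u)\le\pi_k(u)+\pi_k(-u)\le2\pi_k(0)+2Gu^2\le2\alpha_k+2Gu^2 .
$$

Choose $u:=1/(1+4G\gamma_K)$. For $k\le K$ this gives $f_k(u)\le(1-u)/2+2\gamma_k\alpha_k$. Since $0\le f\le f_k$, Lemma 3.2 yields

$$
\sum_{k=1}^Kk\,\mathbb Ef(x_k)\le\frac{1-u}2\cdot\frac{K(K+1)}2+O(K\gamma_K^2).
$$

By convexity, $f^\star-\mathbb Ef(\bar x_K)\ge u/2-O(\gamma_K^2/K)$. Both claims follow, because $f^\star-f(x)=x-x^2/2\le\operatorname{dist}(x,\mathcal X)$. □

## 5. Summary and Outlook

Under Assumption 1 and integrability of $A$, the rates (1.2) follow from one proximal inequality, one weighted sum and one exact penalty estimate. Under (E), the argument applies to every admissible family with $\alpha_k=O(1/k)$. Condition (E) is automatic for finitely many constraints with a Slater point. For a continuum of constraints it can fail for penalties of the sampled residual, and a distance term restores it.

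We have not determined the best rates for purely sampled penalties when (E) fails and the weights and batch sizes may grow quickly. Proposition 4.2 only excludes weights of order $o(k^{1/3})$.
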